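\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CT}{\mathcal{C}_T^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{\underline{t}}

\begin{document}

\title{Graphon Particle Systems with Superlinear Drift: Spatio-Temporal Approximation and Thresholds for the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider graphon particle systems on $[0,T]$ with time-varying random coefficients. The graphon is continuous, the interaction and the diffusion coefficient are Lipschitz, and the drift is one-sided Lipschitz, coercive and of order $|y|^d$. For Lipschitz drifts, Chen, Li and Zong proved a law of large numbers for the explicit Euler system in which the step size $h$ tends to zero before the number of particles $N$ tends to infinity. We prove the joint limit for every $d\ge1$, on the event that no particle exceeds a fixed multiple of $h^{-1/(d-1)}$. This is no restriction when $d=1$. For $d>1$, bounded data and elliptic noise of order $(1+|y|)^\beta$, $0\le\beta\le1$, the law of large numbers holds in probability, in Wasserstein distance, when $h^{(d+1-2\beta)/(d-1)}\log N$ is small, and fails when it is large. For asymptotically radial coefficients the transition occurs at a single constant, which gives the critical step size of distributed stochastic gradient descent with such gradients. If the interaction is linear, the network has bounded diameter and the drift is strongly monotone at infinity, then above the threshold every particle blows up, provided that $\limsup h\log\log N<T\log d$. This second constant is optimal: for a class of symmetric systems, weak convergence is restored beyond it.
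\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{mean} field model is simulated, or run as an algorithm, with finitely many particles and a positive step size. Adding particles reduces the sampling error. When the drift grows faster than linearly, it also makes the explicit scheme less reliable. Each particle has a small chance of reaching the region where an Euler step overshoots, and the interaction passes the damage on to the others. Such drifts occur in the double-well model of \cite{Dawson} and in gradient descent on quartic costs. This paper asks how many particles a given step size can support when the particles are heterogeneous and interact through a graphon.

\subsection{Related Work}

Bayraktar, Chakraborty and Wu \cite{BCW} proved laws of large numbers for graphon particle systems. There are extensions in continuous time to nonlinear interactions \cite{CDP}, sparse random graphs \cite{CT} and state-dependent weights \cite{ACCS}. Euler schemes with Lipschitz coefficients are analysed in \cite{BW,CDX}. Our starting point is the work of Chen, Li and Zong \cite{CLZ}, who allow time-varying random coefficients. Under global Lipschitz conditions, they show that the expected 1-Wasserstein distance between the empirical path measure of the Euler system and its graphon limit vanishes when first $h\to0$ and then $N\to\infty$.

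For a single equation with one-sided Lipschitz drift, the Euler scheme converges in probability \cite{PR}. Its moments can nevertheless diverge, because of doubly exponential growth on a rare event \cite{HJK}. The effect of disregarding such events is studied in \cite{MT,HJ,Johnston}.

For McKean--Vlasov equations the closest work is that of dos Reis, Engelhardt and Smith \cite{DES}. They observed numerically that one diverging particle destroys the whole system, and that this becomes more likely as $N$ grows. They called the effect \emph{particle corruption} and argued that the explicit scheme cannot be combined with propagation of chaos. Convergence has accordingly been proved for tamed, implicit, adaptive and split-step schemes \cite{DES,RS,CdR,SNKR}. To our knowledge, the range of $(N,h)$ in which the unmodified scheme obeys the law of large numbers has not been determined, even for exchangeable particles.

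\subsection{Motivations and Models}

We use the model of \cite{CLZ}. For $p\in[0,1]$ and $t\in[0,T]$,
\begin{align}\label{sys}
dz_p(t)={}&\Big[\int_0^1A(p,q)\int_{\R^n}F(t,p,q,z,z_p(t))\,\mu_{t,q}(dz)\,dq+G(t,p,\eta_p(t),z_p(t))\Big]dt\notag\\
&+H(t,p,\eta_p(t),z_p(t))\,dw_p(t).
\end{align}
Here $z_p(t)\in\R^n$ has law $\mu_{t,p}$, the $w_p$ are $n$-dimensional Brownian motions, the $\eta_p$ are continuous exogenous processes in $\R^n$, and $H$ takes values in $\R^{n\times n}$. We call $(z_p(0),\eta_p)$ the \emph{data} of particle $p$.

Given integers $N,k$ and weights $a_{ij}=a_{N,ij}$, put $h=T/k$, $t_m=mh$, $p_i=i/N$, and write $\eta_i,w_i$ for $\eta_{p_i},w_{p_i}$. The Euler system starts from $Z_i(0)=z_{p_i}(0)$ and is given on $[t_m,t_{m+1}]$ by
\begin{equation}\label{euler}
Z_i(t)=Z_{i,m}+(t-t_m)(G_{i,m}+F_{i,m})+H_{i,m}\big(w_i(t)-w_i(t_m)\big).
\end{equation}
Here $Z_{i,m}=Z_i(t_m)$, the terms $G_{i,m}$ and $H_{i,m}$ are the values of $G$ and $H$ at $(t_m,p_i,\eta_i(t_m),Z_{i,m})$, and
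\[
F_{i,m}=\frac1N\sum_{j=1}^Na_{ij}F(t_m,p_i,p_j,Z_{j,m},Z_{i,m}).
\]

\textbf{Example 1}: The choice
\begin{equation}\label{sgd}
F=\alpha_1(t)(z-y),\qquad G=-\alpha_2(t)\nabla_yV(p,y),\qquad H=-\alpha_2(t)\Sigma_1
\end{equation}
turns \eqref{euler} into the distributed stochastic gradient descent (SGD) algorithm of \cite{CLZ}. In this example the explicit recursion is itself the object of interest, so results on modified schemes do not apply.

\textbf{Example 2}: The experiments in \cite[Section 4.1]{DES} concern the scalar system with $A=a_{ij}=1$, constants $c,\sigma_0>0$ and
\begin{equation}\label{GL}
F=cz,\qquad G=\tfrac12\sigma_0^2y-y^3,\qquad H=\sigma_0y,\qquad z_p(0)=1.
\end{equation}

\subsection{Contributions}

Throughout, the drift $G$ is one-sided Lipschitz, coercive and of order $|y|^d$, and $H$ grows at most like $|y|^\beta$. The precise conditions are in Section II.

First, we prove a mean square law of large numbers as $N,k\to\infty$ in any manner, on the event that all particles stay below $Kh^{-1/(d-1)}$, where $K$ is arbitrary (Theorem \ref{lln}). Only moments of some order $r>2$ are needed, whatever the value of $d$. The case $d=1$ contains the Wasserstein law of large numbers of \cite{CLZ}. The proof uses the synchronous coupling of \cite{Sznitman}. Stopping times are known to be awkward for particle systems \cite[Remark 3.4]{DES}. We use two of them, one for each particle and one for the whole system, at levels whose ratio does not depend on $h$.

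Second, for $d>1$ we locate the boundary of the law of large numbers (Theorem \ref{threshold}). For elliptic noise and sufficiently light data it lies at
\[
\log N\asymp h^{-\gamma},\qquad \gamma=\frac{d+1-2\beta}{d-1}.
\]
For asymptotically homogeneous coefficients we bracket the critical constant by two variational quantities. They coincide in the radial case, which gives exact thresholds for Example 2 and for Example 1 with asymptotically radial gradients. These quantities are discrete quasi-potentials in the sense of Freidlin and Wentzell \cite{FW,Kifer}, and the doubly exponential growth that follows an escape is the mechanism found in \cite{HJK}.

Third, for linear interactions on networks of bounded diameter, with a drift that is strongly monotone at infinity, we prove particle corruption: above the threshold \emph{every} particle blows up, as long as $\limsup k^{-1}\log\log N<\log d$. The constant $\log d$ cannot be increased. Beyond it, the blow-ups in a symmetric system cancel in the mean field and weak convergence returns (Theorem \ref{corruption}). The validity of the law of large numbers in the weak topology is therefore not monotone in $N$.

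Section II treats existence and uniqueness, Section III states the limit theorems, and Section IV concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean and operator norms, $\CT=C([0,T],\R^n)$ and $\|x\|_{*,t}=\sup_{s\le t}|x(s)|$. The Wasserstein distances for $\|\cdot\|_{*,t}$ are $W_{1,t}$ and $W_{2,t}$, and $\mathscr P_2(\CT)$ is the space of laws with finite second moment, with metric $W_{2,T}$. For a kernel $W$, the norm $\|W\|_{\infty\to1}$ is the supremum of $\int|\int W(p,q)\psi(q)dq|dp$ over measurable $\psi:[0,1]\to\R^n$ with $|\psi|\le1$. We set $\xi_{i,m}=h^{-1/2}(w_i(t_{m+1})-w_i(t_m))$, assume $h\le1$, and use $0^0=1$. Constants $C$ may change from line to line and never depend on $N$, $k$ or $i$. ``With high probability'' means with probability tending to one.

\section{The Existence and Uniqueness}

The following three assumptions are in force in the whole paper.

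\begin{assumption}\label{A1}
The graphon $A:[0,1]^2\to[0,1]$ is continuous. The weights $a_{ij}\in[0,1]$ are deterministic, and the step function $A^N(p,q)=a_{\lceil Np\rceil\lceil Nq\rceil}$ satisfies $\|A^N-A\|_{\infty\to1}\to0$.
\end{assumption}

\begin{assumption}\label{A2}
The triples $(z_p(0),\eta_p,w_p)$, $p\in[0,1]$, are independent, and $w_p$ is independent of $(z_p(0),\eta_p)$. The law of $(z_p(0),\eta_p)$ on $\R^n\times\CT$ is weakly continuous in $p$. For some $r>2$, $\sup_{p,t}E[|z_p(0)|^r+|\eta_p(t)|^r]<\infty$.
\end{assumption}

\begin{assumption}\label{A3}
The functions $F,G,H$ are continuous, and there are $d\ge1$, $\beta\in[0,1]$ and $L,c_0>0$ such that the following hold for all arguments.

(i) $F(t,p,q,z,y)$ is $L$-Lipschitz in $z$ and in $y$, $H(t,p,x,y)$ is $L$-Lipschitz in $y$, and
\[
\langle y-y',G(t,p,x,y)-G(t,p,x,y')\rangle\le L|y-y'|^2.
\]

(ii) $|F|\le L(1+|z|+|y|)$, $|G|\le L(1+|x|+|y|^d)$, $|H|\le L(1+|x|+|y|)^\beta$, and
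\[
\langle y,G(t,p,x,y)\rangle\le-c_0|y|^{d+1}+L(1+|x|^2+|y|^2).
\]
\end{assumption}

We work with the augmented filtration $(\mathcal F_t)$ generated by all the data and by the Brownian motions up to time $t$.

\begin{remark}
For $d=1$ the last inequality follows from linear growth after enlarging $L$. Hence the hypotheses of the law of large numbers in \cite{CLZ}, where $a_{ij}=A(p_i,p_j)$, imply Assumptions \ref{A1}--\ref{A3} with $d=\beta=1$.
\end{remark}

The next theorem adapts the fixed point arguments of \cite{BCW,CLZ,DST}.

\begin{theorem}\label{exist}
The system \eqref{sys} has a unique solution for which $p\mapsto\mu_p=\mathcal L(z_p)$ is a bounded Borel map into $\mathscr P_2(\CT)$. This map is continuous, the processes $z_p$ are independent, and $\sup_pE\|z_p\|_{*,T}^r<\infty$.
\end{theorem}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\section{Spatio-Temporal Approximation and Law of Large Numbers}

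\subsection{Joint Approximation of the Graphon Particle System}

Put $X_i=z_{p_i}$, $\mu^{N,k}=\frac1N\sum_i\delta_{Z_i}$, $\bar\mu=\int_0^1\mu_p\,dp$ and
\[
\mathrm{Err}_{N,k}=\frac1N\sum_{i=1}^N\|Z_i-X_i\|_{*,T}^2+W_{2,T}^2(\mu^{N,k},\bar\mu).
\]
An Euler step becomes comparable to the state at the radius
\[
R=h^{-1/(d-1)}\qquad(R=\infty\text{ if }d=1).
\]
For $K>0$ let $\Omega_K=\{\max_{i\le N,\,m\le k}|Z_{i,m}|\le KR\}$. Let $\tau_K$ be the first grid time at which $\max_i|Z_i|>KR$, with $\tau_K=T$ if there is none.

\begin{lemma}\label{moment}
For every $K>0$, $\ \sup_{N,k,i}E\sup_{t\le\tau_K}|Z_i(t)|^r<\infty$.
\end{lemma}

\begin{theorem}\label{lln}
For every $K>0$,
\[
\lim_{\min\{N,k\}\to\infty}E\big[\mathrm{Err}_{N,k}\one_{\Omega_K}\big]=0.
\]
In particular, if $d=1$, then $E[\mathrm{Err}_{N,k}]\to0$ as $N,k\to\infty$ in any manner.
\end{theorem}
\begin{proof}
Both statements are proved in Appendix B.
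\end{proof}

\begin{remark}
For $d>1$ the indicator cannot be removed. If $n=1$, $F=0$, $G=-y^3$, $H=1$ and $z_p(0)=0$, then $E|Z_1(T)|\to\infty$ as $k\to\infty$ by the divergence theorem of \cite{HJK}. Hence $EW_{1,T}(\mu^{N,k},\bar\mu)\to\infty$ for every choice of $N$.
\end{remark}

\begin{remark}
For deterministic data, \cite{CLZ} also asserts that $\int_0^1E\|Z_{\lceil Np\rceil}-z_p\|_{*,T}^2dp$ vanishes. With independent Brownian motions this needs a correction. For $F=G=0$, $H=I_n$ and $z_p(0)=0$, the integrand is at least $2nT$ at almost every $p$. Theorem \ref{lln} compares $Z_i$ with the particle driven by the same noise, and it allows random data.
\end{remark}

\subsection{The Threshold for the Law of Large Numbers}

From now on $d>1$ and $k=k_N\to\infty$, where $N\to\infty$ along any infinite set of integers. We say that \emph{the law of large numbers holds} if $\mathrm{Err}_{N,k}\to0$ in probability. Recall that $\gamma=(d+1-2\beta)/(d-1)\ge1$. We will use the tail condition
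\begin{equation}\label{data}
R^{-1}\max_{i\le N}\big(|z_{p_i}(0)|+\|\eta_i\|_{*,T}\big)\to0\quad\text{in probability}.
\end{equation}
It always holds for uniformly bounded data.

\begin{assumption}\label{ell}
$HH^{\mathsf T}(t,p,x,y)\ge c_0(1+|y|)^{2\beta}I_n$ for all arguments.
\end{assumption}

\begin{assumption}\label{hom}
There are continuous functions $g,\sigma$ such that, as $\lambda\to\infty$ and $|x|/\lambda\to0$,
\[
\lambda^{-d}G(t,p,x,\lambda y)\to g(t,p,y),\qquad\lambda^{-\beta}H(t,p,x,\lambda y)\to\sigma(t,p,y),
\]
uniformly in $(t,p)$ and in $y$ from bounded sets.
\end{assumption}

For $\beta=0$ the second limit means that $H$ depends only on $(t,p)$. Under Assumption \ref{hom}, an \emph{orbit} is a sequence satisfying
\begin{equation}\label{orbit}
y_{m+1}=y_m+g(t,p,y_m)+\sigma(t,p,y_m)u_m,\qquad m\ge0,
\end{equation}
for some fixed $(t,p)$ and controls $u_m\in\R^n$. Its energy is $\mathcal E=\frac12\sum_m|u_m|^2$, and it is \emph{free} if $\mathcal E=0$. Taking infima over all orbits and all $(t,p)$, define
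\[
I_-=\lim_{\rho\downarrow0}\inf\{\mathcal E:|y_0|\le\rho,\ y_m\not\to0\},\qquad
I_+=\lim_{\rho\downarrow0}\inf\{\mathcal E:|y_0|\le\rho,\ |y_m|\to\infty\}.
\]
Let $\theta_{d,\beta}$ be the value of $I_+$ for the scalar coefficients $g=-|y|^{d-1}y$, $\sigma=|y|^\beta$. In particular,
\[
\theta_{d,0}=\inf\Big\{\frac12\sum_{m=0}^{\ell-1}\big(y_{m+1}-y_m+|y_m|^{d-1}y_m\big)^2:\ \ell\ge1,\ y_m\in\R,\ y_0=0,\ |y_\ell|^{d-1}>2\Big\}.
\]

\begin{lemma}\label{const}
Let Assumptions \ref{ell} and \ref{hom} hold.

(i) $0<I_-\le I_+<\infty$.

(ii) Suppose that, for each $(t,p)$, every point whose free orbit does not tend to $0$ is a limit of points whose free orbits tend to infinity. Then $I_-=I_+$.

(iii) In the radial case $g=-c(t,p)|y|^{d-1}y$, $\sigma=|y|^\beta\Sigma(t,p)$,
\[
I_-=I_+=\frac{\theta_{d,\beta}}{\max_{t,p}\big\{c(t,p)^{2(1-\beta)/(d-1)}|\Sigma(t,p)|^2\big\}}.
\]
\end{lemma}

\begin{theorem}\label{threshold}
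There are constants $c_-,c_+,K_*\in(0,\infty)$ with the following properties.

(i) If \eqref{data} holds and $\limsup h^\gamma\log N<c_-$, then the law of large numbers holds.

(ii) If Assumption \ref{ell} holds and $\liminf h^\gamma\log N>c_+$, then $W_{1,T}(\mu^{N,k},\bar\mu)\to\infty$ in probability.

(iii) Under Assumptions \ref{ell} and \ref{hom}, (i) is true with $I_-$ in place of $c_-$, and (ii) is true with $I_+$ in place of $c_+$.

(iv) Let Assumption \ref{ell} hold and let $z_p(0)$ be independent of $\eta_p$ for each $p$. If the law of large numbers holds, then $\max_i|z_{p_i}(0)|<K_*R$ with high probability.
\end{theorem}
\begin{proof}
Lemma \ref{const} and Theorem \ref{threshold} are proved in Appendix C.
\end{proof}

Part (iv) shows that the scale $R$ in \eqref{data} is the correct one for the initial states.

\subsection{Particle Corruption and a Second Threshold}

A few outliers suffice to make a Wasserstein distance diverge. With linear interactions the failure reaches all particles.

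\begin{assumption}\label{lin}
(i) $F=\alpha(t)z-\tilde\alpha(t)y$ for continuous scalar functions $\alpha>0$ and $\tilde\alpha$.

(ii) $\langle y-y',G(t,p,x,y)-G(t,p,x,y')\rangle\le\big(L-c_0\min\{|y|,|y'|\}^{d-1}\big)|y-y'|^2$.

(iii) There are $a_0>0$ and an integer $D\ge1$ such that, for large $N$, the directed graph with an edge $j\to i$ whenever $a_{ij}\ge a_0$ has diameter at most $D$.
\end{assumption}

\begin{assumption}\label{sym}
The data are uniformly bounded, and $(-z_p(0),\eta_p)$ has the same law as $(z_p(0),\eta_p)$. As functions of $y$, $G$ is odd and $H$ is even. Moreover,
\[
|G(t,p,x,y)-G(t,p,x,y')|\le L(1+|y|+|y'|)^{d-1}|y-y'|.
\]
\end{assumption}

\begin{theorem}\label{corruption}
(i) Let Assumptions \ref{ell}, \ref{lin} and \eqref{data} hold. Suppose that $\liminf h^\gamma\log N$ exceeds $c_+$, or that it exceeds $I_+$ and Assumption \ref{hom} holds. If $\limsup k^{-1}\log\log N<\log d$, then for some $c>0$
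\[
P\Big(\min_{i\le N}\|Z_i\|_{*,T}\ge\exp(e^{ck})\Big)\to1.
\]

(ii) Let Assumptions \ref{lin}(i) and \ref{sym} hold. If $\liminf k^{-1}\log\log N>\log d$, then $\frac1N\sum_i\min\{1,\|Z_i-X_i\|_{*,T}\}\to0$ and $\mu^{N,k}\to\bar\mu$ weakly, both in probability.
\end{theorem}

The noise in Example 2 vanishes at the origin, but the arguments still apply to it.

\begin{corollary}\label{corGL}
For \eqref{GL}, the law of large numbers holds if $\limsup\sigma_0^2h\log N<\theta_{3,1}$. If $\liminf\sigma_0^2h\log N>\theta_{3,1}$, then $W_{1,T}(\mu^{N,k},\bar\mu)\to\infty$ in probability. If in addition $\limsup k^{-1}\log\log N<\log3$, then the conclusion of Theorem \ref{corruption}(i) holds.
\end{corollary}
\begin{proof}
Theorem \ref{corruption} and Corollary \ref{corGL} are proved in Appendix D.
\end{proof}

\subsection{Critical Step Size of the SGD Algorithm}

\begin{assumption}\label{cost}
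The gains $\alpha_1,\alpha_2$ are positive and continuous, $\Sigma_1$ is invertible, $\eta_p=0$, and the initial states are uniformly bounded. The gradient $\nabla_yV$ is continuous in $(p,y)$, and $V(p,y)+L|y|^2$ is convex in $y$. For some $d>1$ and some continuous $\chi>0$,
\[
\nabla_yV(p,y)=\chi(p)|y|^{d-1}y+o(|y|^d)\quad\text{as }|y|\to\infty,\text{ uniformly in }p.
\]
\end{assumption}

The coefficients \eqref{sgd} then satisfy Assumptions \ref{A3}, \ref{ell} and \ref{hom} with $\beta=0$ and suitable constants. They are radial at infinity, with $c=\alpha_2\chi$ and $\Sigma=-\alpha_2\Sigma_1$. Lemma \ref{const}(iii) and Theorem \ref{threshold}(iii) give the following result.

\begin{corollary}\label{corSGD}
Let Assumption \ref{cost} hold and put
\[
h_N^*=\left(\frac{\theta_{d,0}}{(\max\alpha_2)^{2d/(d-1)}\,(\max\chi)^{2/(d-1)}\,|\Sigma_1|^2\,\log N}\right)^{\frac{d-1}{d+1}}.
\]
If $\limsup h/h_N^*<1$, then the distributed SGD algorithm obeys the law of large numbers. If $h\to0$ and $\liminf h/h_N^*>1$, then $W_{1,T}(\mu^{N,k},\bar\mu)\to\infty$ in probability.
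\end{corollary}

Since $\langle y-y',|y|^2y-|y'|^2y'\rangle\ge\frac12(|y|^2+|y'|^2)|y-y'|^2$, the next example also satisfies Assumptions \ref{lin} and \ref{sym}. Theorem \ref{corruption} therefore yields three phases.

\begin{corollary}
In Corollary \ref{corSGD}, let $V(p,y)=\frac14|y|^4+\frac12v(p)|y|^2$ with $v$ continuous, $z_p(0)=0$, $A>0$ and $a_{ij}=A(p_i,p_j)$. As $N,k\to\infty$, weak convergence in probability of $\mu^{N,k}$ to $\bar\mu$

(i) holds if $\limsup h/h_N^*<1$;

(ii) fails if $\liminf h/h_N^*>1$ and $\limsup k^{-1}\log\log N<\log3$;

(iii) holds if $\liminf k^{-1}\log\log N>\log3$.
\end{corollary}

\section{Conclusions}

The spatio-temporal law of large numbers extends to joint limits and to coercive superlinear drifts without any change to the Euler scheme. For bounded data and elliptic noise, the step size must be smaller than a constant multiple of $(\log N)^{-1/\gamma}$, and a small enough multiple suffices. The constant is exact under the condition of Lemma \ref{const}(ii). For other asymptotically homogeneous coefficients we have only the bounds $I_-$ and $I_+$. We do not treat the critical cases or give convergence rates.

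\appendices
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{}

We use Krylov's theorem \cite[Theorem 3.1.1]{PR} in the following form. Let $b(t,\omega,y)$ and $\varsigma(t,\omega,y)$ be progressively measurable and continuous in $(t,y)$. Suppose that, for a nonnegative continuous adapted process $K_t$,
\begin{gather*}
2\langle y-y',b(t,y)-b(t,y')\rangle+\|\varsigma(t,y)-\varsigma(t,y')\|_{HS}^2\le K_t|y-y'|^2,\\
2\langle y,b(t,y)\rangle+\|\varsigma(t,y)\|_{HS}^2\le K_t(1+|y|^2).
\end{gather*}
Then $dz=b\,dt+\varsigma\,dw$ has a unique solution for each $\mathcal F_0$-measurable initial value. The solution is constructed there as a limit in probability of Euler approximations.

\emph{Proof of Theorem \ref{exist}:}
Let $\mathcal M$ be the space of bounded Borel maps $\nu:[0,1]\to\mathscr P_2(\CT)$. It is complete for the metric $\sup_pW_{2,T}(\nu_p,\nu_p')$. For $\nu\in\mathcal M$ set
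\[
b^\nu(t,p,y)=\int_0^1A(p,q)\int_{\CT}F(t,p,q,x(t),y)\,\nu_q(dx)\,dq.
\]
This function is continuous by dominated convergence, is $L$-Lipschitz in $y$, and has linear growth. By Krylov's theorem, the equation $dz=(b^\nu+G)dt+H\,dw_p$ with label $p$ has a unique solution $z_p^\nu$. It is a measurable function of $(z_p(0),\eta_p,w_p)$, and its law $\Phi(\nu)_p$ is determined by $\nu$, $p$ and the law of the data.

It\^o's formula gives $d|z|^2\le C(1+|\eta_p|^2+|z|^2)dt+2\langle z,H\,dw_p\rangle$. We localize, raise the integrated inequality to the power $r/2$, and apply the Burkholder--Davis--Gundy (BDG), Young and Gr\"onwall inequalities. This yields
\begin{equation}\label{A-mom}
\sup_pE\|z_p^\nu\|_{*,T}^r\le C_\nu\sup_p\Big(1+E|z_p(0)|^r+\int_0^TE|\eta_p(t)|^rdt\Big)<\infty.
\end{equation}

Next let $q_l\to p$. By Skorokhod's representation, realize the data so that $(z_{q_l}(0),\eta_{q_l})\to(z_p(0),\eta_p)$ almost surely, and drive all equations by one independent Brownian motion. Let $\delta_l(t)$ be the sum of the squared differences between the coefficients with labels $q_l$ and $p$, both evaluated at the state $z_p^\nu(t)$. Put $e=z_{q_l}^\nu-z_p^\nu$ and $\Gamma_l(t)=|e(0)|^2+\int_0^t\delta_l(s)ds$. By continuity, $\Gamma_l(T)\to0$ almost surely.

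Assumption \ref{A3}(i) bounds the drift of $|e|^2$ by $C(|e|^2+\delta_l)$, and the rate of its quadratic variation by $C|e|^2(|e|^2+\delta_l)$. Working on $\{\Gamma_l(0)\le\epsilon\}$ and stopping when $\Gamma_l$ exceeds $\epsilon$, we obtain $E[\|e\|_{*,T}^2\one_{\{\Gamma_l(T)\le\epsilon\}}]\le C\epsilon$. Thus $\|e\|_{*,T}\to0$ in probability, and in $L^2$ by \eqref{A-mom}. Hence $\Phi(\nu)$ is continuous and belongs to $\mathcal M$.

The same estimate for two inputs $\nu,\nu'$ and one label gives
\[
\sup_pW_{2,t}^2\big(\Phi(\nu)_p,\Phi(\nu')_p\big)\le C\int_0^t\sup_qW_{2,s}^2(\nu_q,\nu_q')\,ds,
\]
with $C$ independent of $\nu,\nu'$. So an iterate of $\Phi$ is a contraction, and $\Phi$ has a unique fixed point $\mu$. The processes $z_p=z_p^\mu$ have all the stated properties. \hfill$\blacksquare$

\section{}

For $d>1$ fix $\kappa\in(0,1]$ with $3L^2\kappa^{d-1}\le c_0$. For $d=1$ let $\kappa=1$. In this appendix $K$ is fixed, $\tau=\tau_K$, and constants may depend on $K$.

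\emph{Proof of Lemma \ref{moment}:}
If $d>1$ and $|y|\le\kappa R$, then $h|y|^{2d}\le\kappa^{d-1}|y|^{d+1}$. Assumption \ref{A3}(ii) therefore gives, for every $d\ge1$,
\begin{equation}\label{stable}
2\langle y,G\rangle+2h|G|^2\le C(1+|x|^2+|y|^2)\qquad\text{for }|y|\le\kappa R.
\end{equation}
Let $\tau^j$ be the first grid time at which $|Z_j|>\kappa R$ (infinite if there is none), and put $\hat Z_{j,m}=Z_j(t_m\wedge\tau\wedge\tau^j)$. The key observation is that
\begin{equation}\label{twolevel}
|Z_{j,m}|\le(1+K/\kappa)|\hat Z_{j,m}|\qquad\text{on }\{t_m<\tau\}.
\end{equation}
Indeed, the two vectors agree if $t_m<\tau^j$. Otherwise $|\hat Z_{j,m}|>\kappa R$, while $|Z_{j,m}|\le KR$.

Fix $i$ and put $U_m=1+|\eta_i(t_m)|+|\hat Z_{i,m}|+\frac1N\sum_j|\hat Z_{j,m}|$. By \eqref{twolevel}, $|F_{i,m}|+|H_{i,m}|\le CU_m$ on $\{t_m<\tau\}$. Let $V_m=Z_{i,m}+h(G_{i,m}+F_{i,m})$ on $\{t_m<\tau\wedge\tau^i\}$ and $V_m=0$ elsewhere. By \eqref{stable}, $|V_m|^2\le|\hat Z_{i,m}|^2+ChU_m^2$. Consequently
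\begin{equation}\label{square}
|\hat Z_{i,m+1}|^2\le|\hat Z_{i,m}|^2+ChU_m^2(1+|\xi_{i,m}|^2)+2\sqrt h\,\langle V_m,H_{i,m}\xi_{i,m}\rangle.
\end{equation}
Write $Z^*=\max_{l\le m}|\hat Z_{i,l}|$ and $Q=h\sum_{l<m}U_l^2$. By induction on $m$, $E(Z^*)^r<\infty$. The last terms in \eqref{square} sum to a stochastic integral whose quadratic variation at $t_m$ is at most $C((Z^*)^2+Q)Q$. By the BDG and Young inequalities, the moment of order $r/2$ of its maximum is at most $\epsilon E(Z^*)^r+C_\epsilon EQ^{r/2}$.

Now sum \eqref{square}, raise to the power $r/2$ and choose $\epsilon$ small. Jensen's inequality and the independence of $\xi_{i,l}$ and $U_l$ give
\[
E(Z^*)^r\le C+Ch\sum_{l<m}EU_l^r\le C+Ch\sum_{l<m}\max_jE|\hat Z_{j,l}|^r.
\]
The discrete Gr\"onwall inequality yields $\max_iE\max_{m\le k}|\hat Z_{i,m}|^r\le C$, and so $EU_m^r\le C$.

On $\{t_m<\tau\}$ we have $h|G_{i,m}|\le ChU_m+C|Z_{i,m}|$. Hence, for $t\in[t_m,t_{m+1}]$,
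\[
|Z_i(t)|\le C|\hat Z_{i,m}|+CU_m\Big(h+\sup_{t_m\le s\le t_{m+1}}|w_i(s)-w_i(t_m)|\Big).
\]
The maximum over $m$ of the last term has $r$-th moment at most $Ckh^{r/2}\le C$. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{lln}:}
Fix $M>0$, and let $\rho_i=\inf\{t:\max(|Z_i(t)|,|X_i(t)|,|\eta_i(t)|)>M\}$. The laws of $\eta_p$ and of $z_p$ form compact, hence tight, families. Together with Lemma \ref{moment}, this gives $P(\rho_i<\tau)\le\delta_M$, where $\delta_M\to0$ as $M\to\infty$ and $\delta_M$ does not depend on $i,N,k$. Put $e_i(t)=(Z_i-X_i)(t\wedge\tau\wedge\rho_i)$. By H\"older's inequality,
\begin{equation}\label{unstop}
E\|Z_i-X_i\|_{*,t\wedge\tau}^2\le E\|e_i\|_{*,t}^2+C\delta_M^{1-2/r}.
\end{equation}

For $t\in[t_m,t_{m+1})$ write $\ut=t_m$, and define the residuals
\begin{align*}
r_i^G(t)&=G_{i,m}-G(t,p_i,\eta_i(t),Z_i(t)),\qquad r_i^H(t)=H_{i,m}-H(t,p_i,\eta_i(t),Z_i(t)),\\
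r_i^F(t)&=\frac1N\sum_ja_{ij}F(\ut,p_i,p_j,X_j(\ut),X_i(\ut))-b^\mu(t,p_i,X_i(t)).
\end{align*}
Let $\Delta=\frac1N\sum_iE\int_0^{\tau\wedge\rho_i}(|r_i^G|^2+|r_i^H|^2+|r_i^F|^2)dt$. For $t<\tau\wedge\rho_i$, the sum in $r_i^F$ differs from $F_{i,m}$ by at most $L|e_i(\ut)|+\frac LN\sum_j|Z_j(\ut)-X_j(\ut)|$. Apply It\^o's formula to $|e_i|^2$, and use Assumption \ref{A3}(i), \eqref{unstop} and the BDG and Young inequalities. For $f(t)=\frac1N\sum_iE\|e_i\|_{*,t}^2$ we get
\[
f(t)\le C\int_0^tf(s)ds+C\delta_M^{1-2/r}+C\Delta,
\]
where $C$ does not depend on $M$. Gr\"onwall's inequality and \eqref{unstop} give
\begin{equation}\label{gron}
\frac1N\sum_iE\|Z_i-X_i\|_{*,\tau}^2\le C\big(\delta_M^{1-2/r}+\Delta\big).
\end{equation}

We show that $\Delta\to0$ for fixed $M$. For $t<\tau\wedge\rho_i$, all arguments in $r_i^G$ and $r_i^H$ lie in a fixed compact set. By Lemma \ref{moment},
\[
E\big[|Z_i(t)-Z_i(\ut)|^2\one_{\{t<\tau\wedge\rho_i\}}\big]\le C_Mh.
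\]
By tightness, $\eta_i(t)-\eta_i(\ut)$ and $X_i(t)-X_i(\ut)$ tend to zero in probability, uniformly in $i,N,t$. Uniform continuity on compact sets now shows that the contributions of $r_i^G$ and $r_i^H$ vanish.

For $r_i^F$, put $\phi(t,p,q,y)=\int F(t,p,q,z,y)\mu_{t,q}(dz)$. This function is continuous by Theorem \ref{exist}. Given $X_i$, the variables
\[
F(\ut,p_i,p_j,X_j(\ut),X_i(\ut))-\phi(\ut,p_i,p_j,X_i(\ut)),\qquad j\ne i,
\]
are independent and centred. Their second moments, and that of the term $j=i$, are bounded. Replacing $F$ by $\phi$ in $r_i^F$ therefore costs $O(1/N)$ in mean square. By uniform continuity of $\phi$ for $|y|\le M$, it remains to treat
\[
\int_0^1\big(A^N(p_i,q)-A(p_i,q)\big)\,\phi(t,p_i,q,X_i(t))\,dq.
\]
The functions $\phi(t,p,\cdot,y)$ with $|y|\le M$ form a compact subset of $C([0,1],\R^n)$. Let $\psi_1,\dots,\psi_\ell$ be an $\epsilon$-net. The last integral is bounded by a constant $C_M$, and its norm is at most $\epsilon+\sum_l|\int(A^N-A)(p_i,q)\psi_l(q)dq|$. The average of this bound over $i$ tends to $\epsilon$ by Assumption \ref{A1}. Hence $\Delta\to0$. Since $\tau=T$ on $\Omega_K$, letting $N,k\to\infty$ and then $M\to\infty$ in \eqref{gron} settles the first term of $\mathrm{Err}_{N,k}$.

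For the second term it now suffices to prove
\begin{equation}\label{iid}
EW_{2,T}^2\Big(\frac1N\sum_i\delta_{X_i},\bar\mu\Big)\to0.
\end{equation}
By tightness and the bound on $r$-th moments, for each $\epsilon>0$ there is a Borel map $\pi:\CT\to\CT$ with finite range such that $\sup_pE\|z_p-\pi(z_p)\|_{*,T}^2\le\epsilon$. Each atom of $\frac1N\sum_i\delta_{\pi(X_i)}$ has variance at most $1/N$, so the expected squared $W_{2,T}$ distance of this measure from its mean tends to zero. Finally, $\frac1N\sum_i\mu_{p_i}\to\bar\mu$ in $W_{2,T}$ because $p\mapsto\mu_p$ is continuous. The triangle inequality proves \eqref{iid}. \hfill$\blacksquare$

\section{}

Put $\eps=h^{\gamma/2}=\sqrt h\,R^{\beta-1}$, $Y_{i,m}=Z_{i,m}/R$ and $S_m=\frac1N\sum_j|Z_{j,m}|$. Since $h=R^{1-d}$,
\begin{equation}\label{scaled}
Y_{i,m+1}=Y_{i,m}+R^{-d}(G_{i,m}+F_{i,m})+R^{-\beta}H_{i,m}\,\eps\xi_{i,m},
\end{equation}
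where $|F_{i,m}|\le L(1+|Z_{i,m}|+S_m)$. With $\kappa$ as in Appendix B, define
\[
\kappa'=\max_{0\le s\le\kappa}(s^2-c_0s^{d+1})_+^{1/2}<\kappa,\quad\delta_0=\frac{\kappa-\kappa'}{4L},\quad b_0=\Big(\frac{c_0}2\Big)^{\frac1{d-1}},\quad K_*=\frac{2^{d/(d-1)}}{b_0}.
\]
Then $b_0K_*\ge2$ and $c_0K_*^{d-1}\ge4$.

We need one elementary estimate. Let $0<s_0\le\rho\le K_*+1$, $0\le\lambda\le1$ and $s_{l+1}=(1+\lambda)s_l+s_l^d$. While $s_l<\rho$ we have $s_{l+1}\le Cs_l$. Since $d-2\beta>-1$,
\begin{equation}\label{climb}
\sum_{l:\,s_l<\rho}s_l^{2d-2\beta}\le\sum_{l:\,s_l<\rho}s_l^{d-2\beta}(s_{l+1}-s_l)\le C\int_0^{C\rho}s^{d-2\beta}ds\le C\rho^{d+1-2\beta},
\end{equation}
with $C$ independent of $s_0,\rho,\lambda$.

\emph{Proof of Lemma \ref{const}:}
Passing to the limit in the assumptions gives
\begin{equation}\label{limcoef}
|g|\le L|y|^d,\quad\langle y,g\rangle\le-c_0|y|^{d+1},\quad|\sigma|\le L|y|^\beta,\quad\sigma\sigma^{\mathsf T}\ge c_0|y|^{2\beta}I_n.
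\end{equation}
Only these bounds and continuity are used below. Write $f(y)=y+g(t,p,y)$.

(i) For $|y|\le\kappa$ we have $|f(y)|^2\le|y|^2-c_0|y|^{d+1}$. So an orbit with $|y_0|\le\kappa$ and all $|u_m|\le\delta_0$ stays in the ball of radius $\kappa$. If also $u_m\to0$, then $s=\limsup|y_m|$ satisfies $s^2\le\max_{0\le v\le s}(v^2-c_0v^{d+1})$, which forces $s=0$. Thus $I_-\ge\delta_0^2/2$, and $I_-\le I_+$ is clear.

For $|y|\ge K_*$ we have $|f(y)|\ge c_0|y|^d-|y|\ge3|y|$, so the free orbit of $y$ tends to infinity. Take a unit vector $e$, any small $s_0>0$, and $y_l=s_le$ with $s_{l+1}=s_l+s_l^d$ until $s_l\ge K_*$. This requires controls with $|u_l|\le Cs_l^{d-\beta}$. By \eqref{climb}, $I_+<\infty$.

(ii) Take an orbit of finite energy that does not tend to $0$. If it is unbounded, we switch off the control once $|y_m|\ge K_*$ and obtain an orbit tending to infinity. Otherwise, along a subsequence, $y_{m-1}\to y'$ and $y_m\to y^*=f(y')$.

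If the free orbit of $y^*$ tended to $0$, then $|y_m|<\kappa$ at arbitrarily late times, and the argument in (i) would give $y_m\to0$. Hence $y^*$ is a limit of points whose free orbits tend to infinity. Moreover $y^*\ne0$, so $y'\ne0$ and $\sigma(t,p,y')$ is invertible. An arbitrarily small change of one late control $u_{m-1}$ thus moves $y_m$ to a point whose free orbit tends to infinity. This proves $I_+\le I_-$.

(iii) Free orbits tend to $0$ if $c|y_0|^{d-1}<2$ and to infinity if $c|y_0|^{d-1}>2$, so (ii) applies. The function $c$ is bounded above and away from zero. Multiplying $y$ by $c^{1/(d-1)}$ reduces the problem to $c=1$, with $\Sigma$ replaced by $c^{(1-\beta)/(d-1)}\Sigma$.

Let $c=1$. Given an orbit in $\R^n$, choose real $x_m$ with $|x_m|=|y_m|$ such that $x_{m+1}$ has the sign of $x_m-|x_m|^{d-1}x_m$. By the triangle inequality, $(x_m)$ is a scalar orbit with controls $|v_m|\le|\Sigma||u_m|$. Conversely, choose unit vectors with $\Sigma e'=|\Sigma|e$. A scalar orbit $(x_m)$ with controls $v_m$ gives the orbit $x_me$ with controls $v_me'/|\Sigma|$. Minimizing over $(t,p)$ yields the formula. \hfill$\blacksquare$

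The next lemma is a version, with interaction, of the growth argument in \cite{HJK}.

\begin{lemma}\label{explode}
For all small $h$ the following holds. If $|Y_{i,m}|\ge K_*$, $S_m\le|Z_{i,m}|$, $|\eta_i(t_m)|\le R$ and $|\xi_{i,m}|\le h^{-1/4}$, then $b_0|Y_{i,m+1}|\ge(b_0|Y_{i,m}|)^d$.
\end{lemma}
\begin{proof}
Write $s=|Y_{i,m}|$. Coercivity gives $R^{-d}|G_{i,m}|\ge c_0s^d-Chs$. The interaction and noise terms in \eqref{scaled} are at most $Chs$ and $Ch^{1/4}s$. Hence $|Y_{i,m+1}|\ge c_0s^d-2s\ge c_0s^d/2=b_0^{d-1}s^d$.
\end{proof}

\begin{lemma}\label{steer}
Let Assumption \ref{ell} hold. There is $c_+<\infty$ such that, if $\liminf\eps^2\log N>c_+$, then for every $T'\in(0,T)$
\begin{equation}\label{Sbig}
P\Big(\max_{t_m\le T'}S_m\le B\Big)\to0\qquad\text{for all }B\ge1.
\end{equation}
If Assumption \ref{hom} also holds and $\liminf\eps^2\log N>I_+$, then \eqref{Sbig} holds for some $T'<T$.
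\end{lemma}
\begin{proof}
We prove the second assertion first. The idea is to count the particles that follow a prescribed route to infinity while $S_m\le B$.

\emph{Choice of the route.} Fix $\delta>0$ with $J:=I_++3\delta<\liminf\eps^2\log N$. Let $C_1$ be the constant in \eqref{stage2} below, which depends only on $L,c_0,d,\beta$. Choose an orbit tending to infinity, with energy less than $I_++\delta$, such that $\rho=|y_0|<K_*$ and $C_1\rho^{d+1-2\beta}<\delta$. Keep its terms $y_0,\dots,y_\ell$ up to the first one with $|y_\ell|\ge K_*+1$.

If $\beta>0$, the origin is absorbing, so all $y_l\ne0$. If $\beta=0$, then $\sigma$ is invertible everywhere, and we may arrange $y_0\ne0$ by a small change of $y_0$ and $u_0$. In both cases $\sigma$ is invertible along the orbit. By continuity there are $t^\circ<T$ and an interval $\mathcal U\subset[0,1]$ of length $|\mathcal U|>0$ such that
\begin{equation}\label{stage3}
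\frac12\sum_{l<\ell}\sup_{p\in\mathcal U}\big|\sigma(t^\circ,p,y_l)^{-1}\big(y_{l+1}-y_l-g(t^\circ,p,y_l)\big)\big|^2\le I_++2\delta.
\end{equation}
Put $e=y_0/\rho$ and $m_0=\lceil t^\circ/h\rceil$. Fix any $T'\in(t^\circ,T)$ and any $B\ge1$. The estimates for step $m$ below are made on the event $\{S_m\le B\}\in\mathcal F_{t_m}$.

\emph{Starting particles.} Choose $B'\ge8B/|\mathcal U|$ with $\sup_pP(\|\eta_p\|_{*,T}>B')\le1/8$. Call particle $i$ \emph{alive} at step $m_0$ if $p_i\in\mathcal U$, $\|\eta_i\|_{*,T}\le B'$ and $|Z_{i,m_0}|\le B'$. With high probability, at most $|\mathcal U|N/4$ labels in $\mathcal U$ violate the second condition. On $\{S_{m_0}\le B\}$, at most $|\mathcal U|N/8$ violate the third. Then at least $\nu_0=|\mathcal U|N/2$ particles are alive.

\emph{One step.} In Stages 1--3, a particle stays alive if $Y_{i,m+1}$ is within $\sqrt h/R$ of an $\mathcal F_{t_m}$-measurable target $y'$. All targets lie in a fixed bounded set. Put
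\[
u=R^\beta H_{i,m}^{-1}\big(y'-Y_{i,m}-R^{-d}(G_{i,m}+F_{i,m})\big).
\]
By \eqref{scaled}, the requirement is $|H_{i,m}(\xi_{i,m}-u/\eps)|\le1$. For a standard Gaussian vector $\xi$ and a symmetric set $\mathcal Q$, we have $P(\xi\in v+\mathcal Q)\ge e^{-|v|^2/2}P(\xi\in\mathcal Q)$. Since $|H_{i,m}|\le CR$, the conditional probability of staying alive is, for small $h$, at least
\begin{equation}\label{onestep}
h^C\exp\big(-|u|^2/(2\eps^2)\big).
\end{equation}

\emph{Stage 1.} The targets move from $Y_{i,m_0}$ to $e/R$ in $\lceil h^{-1/2}\rceil$ equal steps. Here $|Z_{i,m}|\le B'+1$, so $|u|\le C_BR^{\beta-1}\sqrt h=C_B\eps$. The sum of $|u|^2$ over this stage is $O(\eps^2h^{-1/2})=o(1)$.

\emph{Stage 2.} The targets are $s_le$, where $s_0=1/R$ and $s_{l+1}=(1+\sqrt h)s_l+s_l^d$. The first term that is at least $\rho$ is replaced by $\rho$ and ends the stage. There are $O(h^{-1/2}\log(1/h))$ steps. A living particle satisfies $|Y_{i,m}-s_le|\le\sqrt h/R\le\sqrt h\,s_l$. For small $h$ this gives
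\[
R^{-d}|G_{i,m}+F_{i,m}|\le L2^ds_l^d+C_Bhs_l\le L2^ds_l^d+\sqrt h\,s_l,\qquad|R^\beta H_{i,m}^{-1}|\le2c_0^{-1/2}s_l^{-\beta}.
\]
Thus $|u|^2\le C(h+s_l^{2d-2\beta})$, with $C$ depending only on $L,c_0,d,\beta$. By \eqref{climb}, the sum of these bounds for $\frac12|u|^2$ is at most
\begin{equation}\label{stage2}
C_1\rho^{d+1-2\beta}+o(1).
\end{equation}

\emph{Stage 3.} The targets are $y_1,\dots,y_\ell$. The times of these steps tend to $t^\circ$, and $R^{-d}F_{i,m}=O(h)$. By Assumption \ref{hom}, at each step $|u|^2$ is at most the corresponding supremum in \eqref{stage3} plus $o(1)$.

\emph{Stage 4.} For $\ell'=\lceil h^{-1/2}\rceil$ further steps, a particle stays alive if $|\xi_{i,m}|\le h^{-1/4}$. This has probability at least $1/2$. By Lemma \ref{explode}, each final survivor satisfies $b_0|Y_{i,m}|\ge2^{d^{\ell'}}$.

\emph{Counting.} The total number of steps is $M=O(h^{-1/2}\log(1/h))$, so the route ends before $T'$. The estimates above give deterministic lower bounds $\pi_0,\dots,\pi_{M-1}$ for the conditional survival probabilities. Define $\nu_{l+1}=\pi_l\nu_l/2$. Because $\gamma\ge1$, we have $M\log(1/h)=o(\eps^{-2})$. Hence \eqref{stage3}--\eqref{stage2} give
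\[
\nu_M\ge N\exp\big(-(J+o(1))\eps^{-2}\big)\ge\exp(c\eps^{-2})
\]
for some $c>0$. Given $\mathcal F_{t_m}$, the living particles survive step $m$ independently. By Chebyshev's inequality, if at least $\nu_l$ are alive, then fewer than $\nu_{l+1}$ survive with conditional probability at most $4/(\pi_l\nu_l)\le2/\nu_M$. Therefore, outside an event of probability $o(1)+2M/\nu_M\to0$, the inequality $\max_{t_m\le T'}S_m\le B$ implies
\[
S_{m_0+M}\ge\exp\big(-(J+o(1))\eps^{-2}\big)\,Rb_0^{-1}2^{d^{\ell'}}.
\]
The right side tends to infinity, which contradicts $S_{m_0+M}\le B$. This proves \eqref{Sbig}.

For the first assertion, take $t^\circ=0$, $\mathcal U=[0,1]$, any unit vector $e$ and $\rho=K_*+1$, and omit Stage 3. Assumption \ref{hom} is then not used, and the argument works with $J=c_+:=C_1(K_*+1)^{d+1-2\beta}$.
\end{proof}

\emph{Proof of Theorem \ref{threshold}:}
Since the norm on $\CT$ is 1-Lipschitz,
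\begin{equation}\label{W1}
W_{1,T}(\mu^{N,k},\bar\mu)\ge\max_mS_m-\int\|x\|_{*,T}\,\bar\mu(dx).
\end{equation}
So Lemma \ref{steer} proves (ii) and the corresponding half of (iii).

For the positive statements, by Theorem \ref{lln} it suffices to find $K$ with $P(\Omega_K)\to1$. By \eqref{data} there are numbers $\delta_N\to0$ such that the event $\mathcal D_N=\{\max_i(|Z_{i,0}|+\|\eta_i\|_{*,T})\le\delta_NR\}$ has high probability. For $\ell\ge1$ and $J>0$ let
\[
\mathcal B_N(\ell,J)=\Big\{\frac{\eps^2}2\sum_{l=m}^{m+\ell-1}|\xi_{i,l}|^2\le J\ \text{ for all }i\le N,\ m<k\Big\},
\]
where $\xi_{i,l}=0$ for $l\ge k$. For every $\vartheta\in(0,1)$, Chernoff's bound shows that its complement has probability at most $Nk(1-\vartheta)^{-n\ell/2}e^{-\vartheta J/\eps^2}$. Since $\eps^2\log k\to0$, the event $\mathcal B_N(\ell,J)$ has high probability whenever $\limsup\eps^2\log N<J$.

(i) Put $c_-=\delta_0^2/2$ and work on $\mathcal D_N\cap\mathcal B_N(1,c_-)$. Suppose that $|Y_{j,m}|\le\kappa$ for all $j$. Assumption \ref{A3}(ii) and the choice of $\kappa$ give, uniformly in $i,m$,
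\[
|Y_{i,m}+R^{-d}G_{i,m}|^2\le|Y_{i,m}|^2-c_0|Y_{i,m}|^{d+1}+o(1).
\]
Also $R^{-d}F_{i,m}=O(h)$ and $R^{-\beta}|H_{i,m}|\le2L$ for large $N$. Hence $|Y_{i,m+1}|\le\kappa'+2L\delta_0+o(1)\le\kappa$. By induction, $\Omega_\kappa$ occurs.

(iii) Let $\limsup\eps^2\log N<J<I_-$. Choose $\rho>0$ such that every orbit with $|y_0|\le\rho$ and $\mathcal E\le J$ tends to $0$. The parameters $(t,p,y_0,u)$ of these orbits form a compact set, if controls are given the topology of coordinatewise convergence. Each $y_m$ is a continuous function of the parameters. The open sets $\{|y_m|<\rho/2\}$, $m\ge1$, cover the parameter set. Hence there is $\ell$ such that each of these orbits satisfies $|y_m|<\rho/2$ for some $1\le m\le\ell$. Choose $K$ such that $|y_m|\le K-1$ for all of them and all $m\le\ell$.

Work on $\mathcal D_N\cap\mathcal B_N(\ell,J)$, and suppose that $m^*\le k$ is the first index with $\max_j|Y_{j,m^*}|>K$. Before $m^*$ we have $R^{-d}F_{i,m}=O(h)$. Let $|Y_{i,m}|\le\rho$ for some $m<m^*$. Compare $Y_{i,m+l}$ with the orbit that has parameters $(t_m,p_i)$, starts at $Y_{i,m}$, and has controls $u_l=\eps\xi_{i,m+l}\one_{\{l<\ell\}}$. By \eqref{scaled}, Assumption \ref{hom} and induction on $l$, the two differ by $o(1)$ for $l\le\min\{\ell,m^*-m\}$. This error is uniform in $i$, $m$ and the outcome.

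So, for large $N$, either $m^*\le m+\ell$ and $|Y_{i,m^*}|\le K$, or the particle returns to the ball of radius $\rho$ at an index in $(m,m^*)$. Starting from $|Y_{i,0}|\le\delta_N\le\rho$ and repeating, we get $|Y_{i,m^*}|\le K$ for every $i$. This contradiction shows that $\Omega_K$ occurs.

(iv) Suppose that the law of large numbers holds. Applying (ii) to subsequences gives $\log N=O(h^{-\gamma})$. By \eqref{W1} there is $B$ such that $\max_mS_m\le B$ with high probability. On the event $\{\max_i|Y_{i,0}|\ge K_*\}$, let $i$ be the first index with $|Y_{i,0}|\ge K_*$. Given the initial states, the bounds $\|\eta_i\|_{*,T}\le R$ and $\max_m|\xi_{i,m}|\le h^{-1/4}$ hold with probability $1-o(1)$. If also $\max_mS_m\le B$, then Lemma \ref{explode} gives $S_k\ge N^{-1}Rb_0^{-1}2^{d^k}$, which exceeds $B$ for large $N$. Hence $P(\max_i|Y_{i,0}|\ge K_*)\to0$. \hfill$\blacksquare$

\section{}

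\emph{Proof of Theorem \ref{corruption}(i):}
We first arrange that there are $T'<T$ and $0<b<1-T'/T$ such that
\begin{equation}\label{window}
\text{\eqref{Sbig} holds}\qquad\text{and}\qquad\log(Nk)=o(d^{bk}).
\end{equation}
Split the values of $N$ into two sets and treat them separately. Where $h^\gamma\log N>c_++1$, choose $b<1$ with $b\log d>\limsup k^{-1}\log\log N$. Lemma \ref{steer} then allows any $T'<(1-b)T$. On the remaining set $\log(Nk)=O(k^\gamma)$. There we take $T'$ from Lemma \ref{steer} and any $b\in(0,1-T'/T)$.

\emph{Growth of the largest particle.} By Lemma \ref{moment} and Markov's inequality,
\[
P(\tau_{K_*}>T')\le P\Big(\max_{t_m\le T'}S_m\le B\Big)+C/B.
\]
Letting $N\to\infty$ and then $B\to\infty$ shows that $\tau_{K_*}\le T'$ with high probability. Let $j_m$ be the first index maximizing $|Z_{j,m}|$. It is $\mathcal F_{t_m}$-measurable, so $\xi_{j_m,m}$ is standard Gaussian and $\max_m|\xi_{j_m,m}|\le h^{-1/4}$ with high probability. Also $S_m\le|Z_{j_m,m}|$. By \eqref{data}, with high probability Lemma \ref{explode} applies to $j_m$ at every step from $\tau_{K_*}$ on. Thus, for $m_1=k-2D$ and $j=j_{m_1-1}$,
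\begin{equation}\label{seed}
|Z_{j,m_1-1}|\ge1\quad\text{and}\quad|Z_{j,m_1}|\ge\Lambda_0:=\exp(d^{bk})
\end{equation}
with high probability. By \eqref{window}, every positive power of $\Lambda_0$ dominates every power of $Nk$.

\emph{Transmission along an edge.} We must exclude cancellation between large neighbours. Let $\mathcal G$ be the event that $|\xi_{i,m}|\le Nk$ and $|\eta_i(t_m)|\le Nk$ for all $i,m$. It has high probability by Chebyshev's inequality. Fix $s>0$, and put $\Lambda=\Lambda_0^s$ and $\Lambda'=\Lambda^{(d-1)/(2d)}$. We claim that, for $i\ne j$ with $a_{ij}\ge a_0$, for $1\le m\le k-2$ and for large $N$,
\begin{equation}\label{edge}
P\big(\mathcal G,\ |Z_{j,m}|\ge\Lambda,\ |Z_{i,m+1}|<\Lambda',\ |Z_{i,m+2}|<\Lambda'\big)\le C(Nk)^5\Lambda^{-(d-1)/2}.
\end{equation}

Condition on the data and on all the variables $\xi$ except $\xi_{j,m-1}$. We may assume $|\xi_{j,m}|\le Nk$. The states $Z_{l,m}$, $l\ne j$, are now fixed, and $x=Z_{j,m}$ is Gaussian with covariance at least $c_0hI_n$. By \eqref{euler},
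\[
\Theta(x):=\sum_la_{il}Z_{l,m+1}=a_{ij}h\,G(t_m,p_j,\eta_j(t_m),x)+\Theta_0(x),
\]
where $\Theta_0$ is Lipschitz with constant at most $CNk$. By Assumption \ref{lin}(ii),
\[
|\Theta(x)-\Theta(x')|\ge\tfrac12a_0c_0h\Lambda^{d-1}|x-x'|\qquad\text{if }|x|,|x'|\ge\Lambda.
\]
The step from $Z_{i,m+1}$ to $Z_{i,m+2}$ contains the term $h\alpha(t_{m+1})\Theta(x)/N$. On the event in \eqref{edge}, all other terms of this equation are at most $C(Nk)^2(\Lambda')^d$. Hence $|\Theta(x)|\le C(Nk)^3\Lambda^{(d-1)/2}$. So $x$ lies in a set, determined by the conditioning, of diameter at most $C(Nk)^4\Lambda^{-(d-1)/2}$. The first coordinate of $x$ has density at most $Ch^{-1/2}$, and \eqref{edge} follows.

Finally, take a union bound in \eqref{edge} over $i,j,m$ and over the levels $\Lambda_l=\Lambda_0^{((d-1)/(2d))^l}$, $0\le l<D$. With high probability none of these events occurs. Starting from \eqref{seed}, induction shows that each particle at graph distance $l$ from $j$ has norm at least $\Lambda_l$ at some step in $[m_1,m_1+2l]$. By Assumption \ref{lin}(iii), $\min_i\|Z_i\|_{*,T}\ge\Lambda_D$. For large $N$ this exceeds $\exp(e^{ck})$ with $c=\frac12b\log d$. \hfill$\blacksquare$

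\emph{Proof of Theorem \ref{corruption}(ii):}
Put $\bar a_i=\frac1N\sum_ja_{ij}$. Let $\bar Z_i$ solve \eqref{euler} with $F_{i,m}$ replaced by $-\tilde\alpha(t_m)\bar a_i\bar Z_{i,m}$. Then $\bar Z_i$ depends only on $(z_{p_i}(0),\eta_i,w_i)$, and it changes sign when $z_{p_i}(0)$ and $w_i$ both do.

Let $\lambda=\log N$. By hypothesis $d^k\le\lambda^{1-\delta}$ for some $\delta>0$ and all large $N$. The event $\mathcal H=\{\max_i\|w_i\|_{*,T}\le\lambda\}$ has high probability. On $\mathcal H$, if all states of either system are bounded by $s\ge1$ at time $t_m$, they are bounded by $\lambda^2s^d$ on $[t_m,t_{m+1}]$. So both systems are bounded on $[0,T]$ by $\Lambda=\lambda^{Cd^k}$. Moreover,
\begin{equation}\label{subpoly}
k\log\Lambda=O\big(\lambda^{1-\delta}(\log\lambda)^2\big)=o(\log N).
\end{equation}
Conditionally on $\mathcal H$, the processes $\bar Z_j$ are independent, symmetric and bounded by $\Lambda$. Hoeffding's inequality and a union bound give, with high probability,
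\[
\zeta:=\max_{i,m}\Big|\frac1N\sum_ja_{ij}\bar Z_{j,m}\Big|\le\Lambda N^{-1/4}.
\]
Let $\Delta_m=\max_i\|Z_i-\bar Z_i\|_{*,t_m}$. On $\mathcal H$, the Lipschitz bounds for $G$ and $H$ give $\Delta_{m+1}\le\Lambda^C(\Delta_m+\zeta)$, and $\Delta_0=0$. By \eqref{subpoly}, $\Delta_k\le N^{-1/4+o(1)}$ with high probability.

It remains to compare $\bar Z_i$ with $X_i$. The family $(-z_p)$ solves \eqref{sys} with inputs $(-z_p(0),\eta_p,-w_p)$, which have the same laws as the original ones. By uniqueness of the fixed point in Appendix A, each $\mu_{t,p}$ is symmetric. Hence $b^\mu(t,p,y)=-\tilde\alpha(t)\bar A(p)y$, where $\bar A(p)=\int_0^1A(p,q)dq$. Assumption \ref{A1} gives $\frac1N\sum_i|\bar a_i-\bar A(p_i)|\to0$.

Take $M$ larger than the bound on the data. Let $\rho_i$ be the first time at which $|\bar Z_i|$ or $|X_i|$ reaches $M$, and put $e_i=(\bar Z_i-X_i)(\cdot\wedge\rho_i)$. The equations for different $i$ are now uncoupled, and their coefficients are bounded before $\rho_i$. The It\^o and residual estimates in the proof of Theorem \ref{lln} therefore apply without $\tau$ and without \eqref{unstop}. They give $\frac1N\sum_iE\|e_i\|_{*,T}^2\to0$. If $\rho_i\le T$, then $\|X_i\|_{*,T}\ge M-1$ or $\|e_i\|_{*,T}\ge1$. Thus
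\[
\limsup\frac1N\sum_iE\min\{1,\|\bar Z_i-X_i\|_{*,T}\}\le\sup_pP(\|z_p\|_{*,T}\ge M-1).
\]
Letting $M\to\infty$ and using the bound on $\Delta_k$ proves the first assertion. Weak convergence then follows from \eqref{iid}. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{corGL}:}
The system \eqref{GL}, with $\eta_p=0$, satisfies \eqref{data} and Assumptions \ref{A1}--\ref{A3}, \ref{hom} and \ref{lin}, with $d=3$ and $\beta=\gamma=D=1$. Its limiting coefficients $g=-y^3$ and $\sigma=\sigma_0y$ satisfy \eqref{limcoef}. Absorbing the sign of $y$ into the control, the proof of Lemma \ref{const} gives $I_-=I_+=\theta_{3,1}/\sigma_0^2$. The proof of the law of large numbers below $I_-$ does not use ellipticity.

The inequality in Assumption \ref{ell} holds for $|y|\ge1/2$, and it was used for smaller $|y|$ in only two places. The first is Stage 1 of Lemma \ref{steer}. Here the coefficients do not depend on time, so we can take $t^\circ=0$, and by symmetry we can take $y_0>0$. All particles then start at $e=1$, and Stage 1 is omitted.

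The second is the covariance bound in the proof of \eqref{edge}. It remains valid, with a smaller constant, if the condition $|Z_{j,m-1}|\ge1$ is added to the event. Since $D=1$, only transmission from the particle in \eqref{seed} is needed, and that particle satisfies the added condition. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Dawson} D. A. Dawson, ``Critical dynamics and fluctuations for a mean-field model of cooperative behavior,'' \emph{J. Stat. Phys.}, vol. 31, 1983.

\bibitem{BCW} E. Bayraktar, S. Chakraborty, and R. Wu, ``Graphon mean field systems,'' \emph{Ann. Appl. Probab.}, vol. 33, 2023.

\bibitem{CDP} F. Coppini, A. De Crescenzo, and H. Pham, ``Nonlinear graphon mean-field systems,'' arXiv:2402.08628.

\bibitem{CT} C. Crucianelli and L. Tangpi, ``Interacting particle systems on sparse $W$-random graphs,'' arXiv:2410.11240.

\bibitem{ACCS} H. Amini, Z. Cao, P. Cardaliaguet, and A. Sulem, ``Graphon mean-field limits for heterogeneous particle systems with state-dependent interactions,'' arXiv:2612.42079.

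\bibitem{BW} E. Bayraktar and R. Wu, ``Stationarity and uniform in time convergence for the graphon particle system,'' \emph{Stochastic Process. Appl.}, vol. 150, 2022.

\bibitem{CDX} D. Cui, S. Deng, and Y. Xiang, ``Convex ordering for graphon mean-field systems,'' arXiv:2608.19576.

\bibitem{CLZ} Y. Chen, T. Li, and X. Zong, ``Graphon particle systems, Part I: Spatio-temporal approximation and law of large numbers,'' arXiv:2405.16760.

\bibitem{PR} C. Pr\'ev\^ot and M. R\"ockner, \emph{A Concise Course on Stochastic Partial Differential Equations}, Lecture Notes in Math. 1905. Springer, 2007.

\bibitem{HJK} M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, ``Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients,'' \emph{Proc. R. Soc. A}, vol. 467, 2011.

\bibitem{MT} G. N. Milstein and M. V. Tretyakov, ``Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients,'' \emph{SIAM J. Numer. Anal.}, vol. 43, 2005.

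\bibitem{HJ} M. Hutzenthaler and A. Jentzen, ``Numerical approximations of stochastic differential equations with non-globally Lipschitz continuous coefficients,'' \emph{Mem. Amer. Math. Soc.}, vol. 236, 2015.

\bibitem{Johnston} T. Johnston, ``Ignoring blow-ups for approximations,'' arXiv:2611.08208.

\bibitem{DES} G. dos Reis, S. Engelhardt, and G. Smith, ``Simulation of McKean--Vlasov SDEs with super-linear growth,'' \emph{IMA J. Numer. Anal.}, vol. 42, 2022; arXiv:1808.05530.

\bibitem{RS} C. Reisinger and W. Stockinger, ``An adaptive Euler--Maruyama scheme for McKean--Vlasov SDEs with super-linear growth and application to the mean-field FitzHugh--Nagumo model,'' arXiv:2005.06034.

\bibitem{CdR} X. Chen and G. dos Reis, ``Euler simulation of interacting particle systems and McKean--Vlasov SDEs with fully superlinear growth drifts in space and interaction,'' arXiv:2208.12772.

\bibitem{SNKR} S. Soni, Neelima, C. Kumar, and G. dos Reis, ``Tamed Euler approximation for fully superlinear growth McKean--Vlasov SDE and their particle systems: sharp rates for strong propagation of chaos, convergence and ergodicity,'' arXiv:2510.16427.

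\bibitem{Sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464. Springer, 1991.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.

\bibitem{Kifer} Y. Kifer, ``A discrete-time version of the Wentzell--Freidlin theory,'' \emph{Ann. Probab.}, vol. 18, 1990.

\bibitem{DST} G. dos Reis, W. Salkeld, and J. Tugaut, ``Freidlin--Wentzell LDP in path space for McKean--Vlasov equations and the functional iterated logarithm law,'' \emph{Ann. Appl. Probab.}, vol. 29, 2019.

\end{thebibliography}

\end{document}
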